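\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Diversity sampling yields every implicit spectral regularization of Gaussian kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel interpolation on landmarks drawn from a Determinantal Point Process (DPP) equals kernel ridge regression in expectation. We determine which other spectral regularizations can be produced by sampling landmarks, when the sampling distribution may depend on the data in any way. For the Gaussian kernel and for Mat\'ern kernels of smoothness above $1/2$, in any fixed dimension $d\geq2$, a filter can be produced on every dataset and at every scale if and only if it is operator monotone. Equivalently, it is the filter of a mixture of DPPs. For matrices with a prescribed simple spectrum, the filters attainable in every eigenbasis form a simplex whose vertices are the fixed-size DPPs. When the dimension is unrestricted, the worst-case error with which sampling can imitate a filter equals the uniform distance from that filter to the DPP mixtures. Some hypothesis on the kernel is necessary. For the Laplace kernel on the line we identify a strictly larger class, which includes an explicit sampler with a smaller expected Nystr\"om error than the DPP on every dataset.
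\end{abstract}

\section{Introduction}
The Nystr\"om method replaces a dataset by a few landmarks. Let $x_1,\dots,x_n\in\R^d$ be distinct and let $K=[\varphi(\|x_i-x_j\|)]_{i,j}$ be a positive definite kernel matrix. The main example is the Gaussian kernel, $\varphi(s)=\exp(-s^2/\sigma^2)$. For $\cC\subseteq[n]$, let $C$ consist of the columns of the identity indexed by $\cC$, and put
\[
X_\cC(K)=CK_{\cC\cC}^{-1}C^\top,\qquad
\Pi_\cC=K^{1/2}X_\cC(K)K^{1/2},\qquad
L(K,\cC)=KX_\cC(K)K,
\]
with $X_\emptyset=0$. Here $X_\cC(K)y$ is the coefficient vector of the interpolant of the labels $y$ on $\cC$, the matrix $\Pi_\cC$ is the orthogonal projector onto the range of $K^{1/2}C$, and $L(K,\cC)$ is the Nystr\"om approximation.

Fanuel, Schreurs and Suykens~\cite{FSS} showed that sampling diverse landmarks turns interpolation into ridge regression on average. This raises a converse question. Is ridge one of many regularizations that a suitable sampler could produce, or is it forced? For one matrix there seems to be ample freedom, since a sampler has $2^n$ probabilities with which to match $O(n^2)$ matrix entries. We show that this freedom disappears when the same regularization is required on all datasets.

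\subsection{DPP sampling}
For $\alpha>0$, the process $DPP_L(K/\alpha)$ selects $\cC$ with probability proportional to $\alpha^{-|\cC|}\det K_{\cC\cC}$. Conditioning on $|\cC|=k$ gives the $k$-DPP~\cite{KT}. Its normalization is $e_k$, the $k$th elementary symmetric polynomial of the eigenvalues of $K$. The implicit regularization identity is
\begin{equation}\label{eq:ridge}
\E[X_\cC(K)]=(K+\alpha\I)^{-1},\quad\text{that is,}\quad
\E[\Pi_\cC]=r_\alpha(K),\quad r_\alpha(\lambda)=\frac{\lambda}{\lambda+\alpha}.
\end{equation}
It appears in~\cite{FSS,MDK}; see also~\cite{DKM}. Drawing $\alpha$ from a probability measure $\rho$ first gives $\E[\Pi_\cC]=g_\rho(K)$, where
\[
g_\rho(\lambda)=\int r_\alpha(\lambda)\,d\rho(\alpha).
\]
When needed, we allow $r_0=1$ and $r_\infty=0$, which correspond to $\cC=[n]$ and $\cC=\emptyset$.

\subsection{Regression with spectral filters}
A spectral regularization method uses the coefficients $K^{-1}g(K/\alpha)y$, where $\alpha>0$ is a tuning parameter~\cite{BPR}. We call $g$ a \emph{filter} if it is continuous on $[0,\infty]$ with $g(0)=0$ and $g(\infty)=1$. Examples are ridge regression, iterated ridge regression $1-(1+\lambda)^{-2}$, and early-stopped gradient flow $1-e^{-\lambda}$.

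A distribution $\nu$ on the subsets of $[n]$ \emph{implements $g$ on $K$} if
\begin{equation}\label{eq:impl}
\E_\nu[\Pi_\cC]=g(K),\quad\text{equivalently}\quad \E_\nu[X_\cC(K)]=K^{-1}g(K).
\end{equation}
In that case $\E_\nu|\cC|=\Tr g(K)$ and $\E_\nu[L(K,\cC)]=Kg(K)$. Given a kernel on $\R^d$, a filter is \emph{implementable} if, for every dataset and every $\alpha>0$, some $\nu$ implements it on $K/\alpha$. No restriction is placed on the form of $\nu$ or on the cost of sampling from it.

\paragraph{Known results}
Earlier work starts from a sampler and computes its filter. The identity~\eqref{eq:ridge} has been applied to ensembles~\cite{SFS} and extended to semi-parametric regression~\cite{FSS2}. Random sketches that are independent of the data behave approximately like ridge~\cite{DLLM,LPJBT}. Lower bounds that hold for all selection rules, such as those in~\cite{GS,DKM}, concern the size of the approximation error. We know of no earlier description of the filters attainable by arbitrary samplers.

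Section~\ref{sec:main} states the results and Section~\ref{sec:ex} works out examples. All proofs are in the appendix.

\section{Main results: Classification of implicit regularizations}\label{sec:main}
We consider continuous decreasing profiles $\varphi:[0,\infty)\to(0,1]$ with $\varphi(0)=1$ that satisfy two conditions.
\begin{itemize}
\item[(A1)] $\varphi(\|x\|)$ is the Fourier transform of a positive integrable function on $\R^d$.
\item[(A2)] $\varphi(\tau s)/\varphi(s)^\tau\to0$ as $s\to\infty$, for every $\tau>1$.
\end{itemize}
Both hold for the Gaussian kernel. They also hold for Mat\'ern kernels of smoothness above $1/2$, where $\varphi(s)\sim cs^\theta e^{-s/\sigma}$ with $\theta>0$.

\begin{theorem}[Implementable filters]\label{thm:main}
Fix $d\geq2$ and a kernel satisfying (A1) and (A2). For a filter $g$, the following are equivalent.
\begin{itemize}
\item[(i)] $g$ is implementable.
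\item[(ii)] $g=g_\rho$ for a probability measure $\rho$ on $(0,\infty)$.
\item[(iii)] $g$ is operator monotone: $0\prec A\preceq B$ implies $g(A)\preceq g(B)$.
\end{itemize}
In this case, the mixture $\int DPP_L(K/\alpha)\,d\rho(\alpha)$ implements $g$ on every positive definite $K$.
\end{theorem}
The equivalence of (ii) and (iii) is L\"owner's theorem~\cite[Chapter 12]{SSV}. The new assertion is that (i) implies (ii), already for data in the plane. Thus the filters in~\eqref{eq:ridge} are exactly the extreme points of the set of implementable filters.

The filter of a $k$-DPP depends on the whole spectrum, so it falls outside Theorem~\ref{thm:main}. The next result covers such filters. For a set $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ of distinct positive numbers, write
$f[\Lambda]=\sum_j f(\lambda_j)/\prod_{i\neq j}(\lambda_j-\lambda_i)$
for the divided difference, and define
\begin{equation}\label{eq:ck}
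c_k(\Lambda)=\delta_{k0}+(-1)^{k-1}\big(x^{n-k-1}g(x)\big)[\Lambda],\qquad 0\leq k\leq n.
\end{equation}

\begin{theorem}[Prescribed spectrum]\label{thm:spectrum}
For any function $g:\Lambda\to\R$, the following are equivalent.
\begin{itemize}
\item[(i)] On every symmetric matrix with spectrum $\Lambda$, some distribution implements $g$.
\item[(ii)] $c_k(\Lambda)\geq0$ for $0\leq k\leq n$.
\item[(iii)] A mixture of $k$-DPPs, with fixed weights, implements $g$ on all these matrices.
\end{itemize}
The weight of the $k$-DPP in (iii) is necessarily $c_k(\Lambda)e_k$.
\end{theorem}
Both theorems rest on one mechanism. Every $g$ is implemented by a \emph{signed} combination of $k$-DPPs. We construct matrices for which the $(1,n)$ entry of $X_\cC$ vanishes for all subsets but one. Every sampler must then give that subset the same weight as the signed combination, so this weight cannot be negative. The inequalities $c_k\geq0$ are divided-difference forms of Widder's conditions for $g(x)/x$ to be a Stieltjes function~\cite{Widder,Sokal}.

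\subsection{Approximate regularization}
One could hope to escape the classification by tolerating a small error in~\eqref{eq:impl}. For the Gaussian kernel, define
\[
\Delta(g)=\sup\ \min_\nu\ \big\|\E_\nu[\Pi_\cC]-g(K/\alpha)\big\|_2,
\]
where the supremum is over all dimensions, all datasets and all $\alpha>0$.

\begin{theorem}[Exact price of any other filter]\label{thm:stable}
For every filter $g$,
\[
\Delta(g)=\min_\rho\ \sup_{\lambda>0}|g(\lambda)-g_\rho(\lambda)|,
\]
where $\rho$ ranges over probability measures on $[0,\infty]$. The value is unchanged if the supremum in $\Delta(g)$ is taken over all positive definite matrices.
\end{theorem}
Hence, whatever filter is desired, a fixed mixture of DPPs is a minimax optimal way to imitate it by sampling.

\subsection{Nystr\"om approximation}
The process $DPP_L(K/\alpha)$ has expected size $d_{\rm eff}(K/\alpha)=\Tr r_\alpha(K)$ and expected trace error $\alpha d_{\rm eff}(K/\alpha)$. No implementable filter improves this trade-off on even one dataset.

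\begin{corollary}[Optimality of the DPP]\label{cor:opt}
In the setting of Theorem~\ref{thm:main}, let $\nu$ implement an implementable filter on a positive multiple of $K$. If $\alpha$ satisfies $d_{\rm eff}(K/\alpha)=\E_\nu|\cC|$, then
\[
\E_\nu\big[\Tr(K-L(K,\cC))\big]\geq\alpha\, d_{\rm eff}(K/\alpha).
\]
\end{corollary}

\subsection{The Laplace kernel on the line}
The kernel $e^{-|x-y|}$ on $\R$ satisfies (A1) but not (A2). It has a different classification.

\begin{theorem}[A larger class of filters]\label{thm:laplace}
For the kernel $e^{-|x-y|}$ on $\R$, a filter is implementable if and only if
\[
g(\lambda)=\int q_t(\lambda)\,d\rho(t),\qquad q_t(\lambda)=\frac{\lambda}{t}\big(1-e^{-t/\lambda}\big),
\]
for a probability measure $\rho$ on $(0,\infty)$. The filter $q_t$ is implemented by an explicit Markov chain that selects the landmarks from left to right.
\end{theorem}
Ridge corresponds to $d\rho=te^{-t}dt$. The extreme filters $q_t$ reverse the inequality of Corollary~\ref{cor:opt}, so they are not mixtures of ridge filters.

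\begin{corollary}[Improving on the DPP]\label{cor:beat}
For the Laplace kernel on any $n\geq2$ points of the line, the sampler implementing $q_t$ has a strictly smaller expected trace error than the process $DPP_L(K/\alpha)$ of the same expected size.
\end{corollary}

\subsection{Measures of diversity}
Diversity is measured in~\cite{FSS} by $\det K_{\cC\cC}$. Other scores have been used, such as powers of the determinant~\cite{BW}. Only the determinant gives a spectral regularization.

\begin{theorem}[The determinant is forced]\label{thm:det}
Fix a strictly positive definite kernel with positive values. Let $w$ assign a positive score to every finite set of points, and sample $\cC$ with probability proportional to $w(\{x_i\}_{i\in\cC})$. Then $\E[X_\cC(K)]$ commutes with $K$ on every dataset if and only if $w(\{x_i\}_{i\in\cC})=a_{|\cC|}\det K_{\cC\cC}$ for constants $a_0,a_1,\dots$.
\end{theorem}

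\section{Examples}\label{sec:ex}
\paragraph{Two points}
For $n=2$, the conditions $c_0,c_1,c_2\geq0$ say that $\lambda(1-g(\lambda))$ and $g(\lambda)$ are nondecreasing and that $g(\lambda)/\lambda$ is nonincreasing. The first condition prevents the bias $1-g(\lambda)$ from decaying faster than $1/\lambda$. It already excludes iterated ridge regression and gradient flow.

\paragraph{No bounded dataset size suffices}
Let $b=2^{1/N}$ and $g=r_1-r_b+r_{b^2}$. For $n\leq N$, the probability of a given set under $DPP_L(K/\alpha)$ changes by at most a factor $2$ when $\alpha$ is multiplied by $b$. The corresponding signed combination of three DPPs is therefore a probability distribution, and it implements $g$ on every matrix of size at most $N$. Yet $g$ is not implementable in the setting of Theorem~\ref{thm:main}, because its unique representing measure has a negative atom.

\paragraph{Gradient flow}
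For $0<a<b$ we have $r_\alpha(b)=\Phi(r_\alpha(a))$, where $\Phi(p)=bp/(a+(b-a)p)$ is increasing and concave. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
g_\rho(b)\leq\Phi(g_\rho(a)).
\end{equation}
For $g(\lambda)=1-e^{-\lambda}$, $a=1/2$ and $b=3$, we find $\Phi(g(a)+0.09)<0.85<g(b)-0.09$. By Theorem~\ref{thm:stable}, there are a dataset and a scale at which every sampler misses this filter by more than $0.09$ in operator norm.

\section{Conclusions}
For Gaussian and Mat\'ern kernels of smoothness above $1/2$ in dimension at least two, mixtures of DPPs account for all the spectral regularizations that landmark sampling can produce. The results concern expectations and guarantees valid on all datasets, so they do not prevent a non-spectral rule from performing better on particular data. We have not classified the Gaussian kernel on the line or the Laplace kernel in higher dimension, and we do not know the value of $\Delta(g)$ in a fixed dimension.

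\appendix
\section{Proofs}
We also write $\Lambda$ for $\Diag(\lambda_1,\dots,\lambda_n)$, and $\mathbf e_i$ for the coordinate vectors. The definition of $X_\cC(M)$ applies to any matrix $M$ with nonzero principal minors, symmetric or not. Differentiating
$\det(M+\alpha\I)=\sum_\cC\alpha^{n-|\cC|}\det M_{\cC\cC}$
with respect to the entries of $M$ gives the algebraic form of~\eqref{eq:ridge}:
\begin{equation}\label{eq:adj}
\det(M+\alpha\I)\,(M+\alpha\I)^{-1}=\sum_\cC\alpha^{n-|\cC|}\det(M_{\cC\cC})X_\cC(M).
\end{equation}

\subsection{Auxiliary lemmas}
\begin{lemma}[Signed sampling]\label{lem:signed}
Let $M$ have nonzero principal minors and distinct positive eigenvalues $\Lambda$. For any $g:\Lambda\to\R$, the weights $\mu(\cC)=c_{|\cC|}(\Lambda)\det M_{\cC\cC}$ satisfy
\[
\sum_\cC\mu(\cC)=1,\qquad \sum_\cC\mu(\cC)X_\cC(M)=M^{-1}g(M).
\]
\end{lemma}
\begin{proof}
First take $g=r_\alpha$. The function $x^{n-k}/(x+\alpha)$ is $(-\alpha)^{n-k}/(x+\alpha)$ plus a monic polynomial of degree $n-k-1$, which is absent if $k=n$. Also $(x+\alpha)^{-1}[\Lambda]=(-1)^{n-1}/\prod_j(\lambda_j+\alpha)$. Hence $c_k=\alpha^{n-k}/\det(M+\alpha\I)$, and the claims follow from~\eqref{eq:adj} and the expansion preceding it.

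Both claims are affine in the vector $(g(\lambda_j))_j$ and hold for $g=0$. The vectors $(r_\alpha(\lambda_j))_j$ span $\R^n$, because Cauchy matrices are invertible. So the claims hold for every $g$.
\end{proof}

Say that an index $l$ \emph{cuts} $M$ if $M_{ij}=M_{ji}=0$ whenever $i<l<j$.

\begin{lemma}[Isolating one subset]\label{lem:isolate}
Let $M$ have nonzero principal minors, let $n\geq2$, and let $\{1,n\}\subseteq\cS\subseteq[n]$. Suppose that every $l\in\cS$ cuts $M$ and every $l\notin\cS$ cuts $M^{-1}$. Then $X_\cC(M)_{1n}=0$ for all $\cC\neq\cS$.
\end{lemma}
\begin{proof}
We may assume $1,n\in\cC$. If some $l\in\cS$ is missing from $\cC$, then $M_{\cC\cC}$ is block diagonal, with $1$ and $n$ in different blocks.

Otherwise, choose $l\in\cC\setminus\cS$ and put $A=M^{-1}$ and $\cD=[n]\setminus\cC$. The Schur complement formula gives
\[
X_\cC(M)_{1n}=A_{1n}-A_{1\cD}A_{\cD\cD}^{-1}A_{\cD n}.
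\]
Since $l$ cuts $A$ and $l\notin\cD$, the matrix $A_{\cD\cD}$ is block diagonal with respect to the indices below and above $l$. The row $A_{1\cD}$ is supported on the first block, the column $A_{\cD n}$ on the second, and $A_{1n}=0$.
\end{proof}

We will use a feature-space form of~\eqref{eq:impl}. Let $v_1,\dots,v_n$ be vectors in a Hilbert space with Gram matrix $K\succ0$, and let $\Sigma=\sum_i v_i\otimes v_i$. The isometry $K^{1/2}\mathbf e_i\mapsto v_i$ carries $\Pi_\cC$ to the projector $P_\cC$ onto $\spn\{v_i:i\in\cC\}$. Since $g(0)=0$, it carries $g(K)$ to $g(\Sigma)$.

\begin{lemma}[Weighted data]\label{lem:weights}
Assume (A1) and let $g$ be implementable. If $K$ is the kernel matrix of distinct points $z_1,\dots,z_n$ and $\Lambda$ is positive and diagonal, then some distribution implements $g$ on $\Lambda^{1/2}K\Lambda^{1/2}$.
\end{lemma}
\begin{proof}
By continuity and compactness of the probability simplex, it suffices to treat $\lambda_l=w_l/\alpha$ with positive integers $w_l$. Use the features $\psi(x)(\omega)=e^{i\omega\cdot x}$ in the $L^2$ space of the density in (A1), viewed as a real Hilbert space. Let $H=\spn\{\psi(z_l)\}$ and let $Q$ project onto $H^\perp$.

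Replace each $z_l$ by a cluster of $w_l$ distinct points within distance $\delta$ of it. For the vectors $\psi(x)/\sqrt\alpha$ of this dataset, there is a distribution $\nu_\delta$ with $\E[P_\cC]=g(\Sigma_\delta)$. As $\delta\to0$, the operators $\Sigma_\delta$ have bounded rank and converge in norm to $\Sigma_0=\sum_l\lambda_l\psi(z_l)\otimes\psi(z_l)$. Therefore
\begin{equation}\label{eq:leak}
\E[\Tr(QP_\cC)]\to\Tr(Qg(\Sigma_0))=0.
\end{equation}

For distinct $x,y$ in one cluster, put $u=(\psi(x)-\psi(y))/\|\psi(x)-\psi(y)\|$. We claim that $\|Qu\|$ stays bounded away from zero as $\delta\to0$. If not, a sequence of such vectors, from a fixed cluster $l$, converges in norm and almost everywhere to a unit vector of $H$. Integrating over $\|\omega\|\leq1$ shows that $\|\psi(x)-\psi(y)\|\geq c\|x-y\|$ for $\|x-y\|\leq1$. Along a subsequence, $(x-y)/\|\psi(x)-\psi(y)\|$ thus converges to some $b\in\R^d$, and $u(\omega)\to i(\omega\cdot b)e^{i\omega\cdot z_l}$ pointwise. Elements of $H$ are bounded functions, so $b=0$. This contradicts the unit norm of the limit.

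By the claim and~\eqref{eq:leak}, the probability of selecting two points from one cluster tends to zero. For every other subset, $P_\cC$ converges to the projector onto the span of the corresponding $\psi(z_l)$. A subsequential limit of $\nu_\delta$ gives the required distribution.
\end{proof}

Comparing coefficients in~\eqref{eq:adj} shows that the $k$-DPP implements the values
\[
p^{(k)}_j=\lambda_j\,e_{k-1}(\Lambda\setminus\{\lambda_j\})/e_k(\Lambda),\qquad p^{(0)}=0.
\]
Define $\alpha_k\in[0,\infty]$ by $\sum_jr_{\alpha_k}(\lambda_j)=k$. The next bound is a crude form of the known equivalence between $k$-DPPs and DPPs~\cite{BAT}.

\begin{lemma}\label{lem:kdpp}
$\sum_j|p_j^{(k)}-r_{\alpha_k}(\lambda_j)|\leq\sqrt n$.
\end{lemma}
\begin{proof}
The cases $k=0$ and $k=n$ are immediate. For $k\geq1$ we have $p^{(k)}_j=\lambda_j/(\lambda_j+e_k/e_{k-1})$, with both polynomials evaluated on $\Lambda\setminus\{\lambda_j\}$. By Newton's inequalities, $p_j^{(k)}$ is nondecreasing in $k$. Its sum over $j$ is $k$, so $\|p^{(k)}-p^{(k')}\|_1=|k-k'|$.

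The size $N$ of $DPP_L(\Lambda/\alpha_k)$ is a sum of $n$ independent Bernoulli variables and has mean $k$. Since $r_{\alpha_k}(\lambda_j)=\E[p_j^{(N)}]$, the sum in the lemma is at most $\E|N-k|\leq\sqrt n$.
\end{proof}

Let $\Lambda_m=m^{-5}\mathbb Z\cap[1/m,m]$. This set has at most $m^6$ elements.

\begin{lemma}\label{lem:limit}
Let $g$ be a filter and $\Delta\geq0$. Suppose that probability measures $\rho_m$ on $[0,\infty]$ satisfy
\[
\sum_{\lambda\in\Lambda_m}\big(|g(\lambda)-g_{\rho_m}(\lambda)|-\Delta\big)_+=o(m^5).
\]
Then $|g-g_\rho|\leq\Delta$ on $(0,\infty)$ for some probability measure $\rho$ on $[0,\infty]$.
\end{lemma}
\begin{proof}
Pass to a subsequence with $\rho_m\to\rho$ weakly. Since $0\leq r_\alpha'(\lambda)\leq1/\lambda$, the convergence $g_{\rho_m}\to g_\rho$ is uniform on each $[a,b]\subset(0,\infty)$. Riemann sums give $\int_a^b(|g-g_\rho|-\Delta)_+=0$, and the integrand is continuous.
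\end{proof}

\subsection{The classification}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:ridge} and L\"owner's theorem, only (i)$\Rightarrow$(ii) remains.

\emph{Step 1: a zigzag in the plane.}
Fix $k\geq2$, $n=2k-1$ and distinct positive $\lambda_1,\dots,\lambda_n$. For large $\ell$, put $\varepsilon=\varphi(\ell)^{1/2}$, which tends to zero as $\ell\to\infty$. By (A2), $\varphi(\ell/2)\geq\varepsilon$, so there is $b\geq\ell/2$ with $\varphi(b)=\varepsilon$. Set $\eta=(b^2-\ell^2/4)^{1/2}$ and
\[
z_l=\begin{cases}(l\ell/2,\,0),&l\text{ odd},\\ (l\ell/2,\,(-1)^{l/2}\eta),&l\text{ even}.\end{cases}
\]
The kernel matrix of these points satisfies
\[
K_{l,l+1}=\varepsilon,\qquad
K_{l,l+2}=\begin{cases}\varphi(\ell)=\varepsilon^2,&l\text{ odd},\\ \varphi(2b)=o(\varepsilon^2),&l\text{ even},\end{cases}
\]
and $K_{ij}\leq\varphi(|i-j|\ell/2)=o(\varepsilon^{|i-j|})$ for $|i-j|\geq3$. Both little-$o$ estimates follow from (A2).

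By Lemma~\ref{lem:weights}, some $\nu_\ell$ satisfies $\E_{\nu_\ell}[X_\cC(M)]=M^{-1}g(M)$ for $M=\Lambda^{1/2}K\Lambda^{1/2}$. This identity is preserved by diagonal similarity. It therefore holds for the matrix $T_\ell$ with entries $\varepsilon^{i-j}K_{ij}\lambda_j$.

Let $N_{\rm o}$ and $N_{\rm e}$ be the sums of $\mathbf e_l\mathbf e_{l+1}^\top$ over odd and even $l<n$, respectively. The estimates above give
\[
T_\ell\to T=(\I+N_{\rm o})(\I+N_{\rm e})\Lambda,\qquad
T^{-1}=\Lambda^{-1}(\I-N_{\rm e})(\I-N_{\rm o}),
\]
where we used $N_{\rm o}^2=N_{\rm e}^2=0$. This alternating factorization is a triangular analogue of the one in~\cite{CMV}.

The matrix $T$ is triangular with distinct positive diagonal entries. By Lagrange interpolation and continuity of $g$, we have $g(T_\ell)\to g(T)$. A subsequential limit $\nu$ of $\nu_\ell$ thus satisfies $\E_\nu[X_\cC(T)]=T^{-1}g(T)$.

By the factorizations, every odd index cuts $T$ and every even index cuts $T^{-1}$. So Lemma~\ref{lem:isolate} applies to the set $\cS$ of the $k$ odd indices. Moreover $X_\cS(T)_{1n}\neq0$, because $T_{\cS\cS}$ is bidiagonal with nonzero superdiagonal. Comparing $(1,n)$ entries with Lemma~\ref{lem:signed} yields
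\[
c_k(\Lambda)\prod_{l\in\cS}\lambda_l=\nu(\cS)\geq0.
\]

\emph{Step 2: all the coefficients.}
For $n\geq1$ and $0\leq k\leq n$, let $\mathsf P(k,n)$ be the statement that $c_k(\Lambda)\geq0$ whenever $|\Lambda|=n$. Step 1 proves $\mathsf P(k,2k-1)$ for all $k\geq2$. For $t\notin\Lambda$, the rule $((x-t)f)[\Lambda\cup\{t\}]=f[\Lambda]$ gives
\[
c_k(\Lambda)=c_k(\Lambda\cup\{t\})+t\,c_{k+1}(\Lambda\cup\{t\}).
\]
As $t\to\infty$, the first term on the right equals
\[
\delta_{k0}+(-1)^{k-1}\frac{t^{n-k}g(t)}{\prod_j(t-\lambda_j)}+O(1/t),
\]
which tends to zero because $g(\infty)=1$. Thus $\mathsf P(k+1,n+1)$ implies $\mathsf P(k,n)$. As $t\to0$, the second term is $O(t)+O(t^{n-k}|g(t)|)$, which tends to zero because $g(0)=0$. Thus $\mathsf P(k,n+1)$ implies $\mathsf P(k,n)$.

These two implications lower $k$ and $n-k$ independently. Starting from $\mathsf P(r,2r-1)$ with $r$ large, we obtain every $\mathsf P(k,n)$.

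\emph{Step 3: the mixing measure.}
Apply Lemma~\ref{lem:signed} to $M=\Lambda_m$. The numbers $\pi_k=c_k(\Lambda_m)e_k$ form a probability vector, and $g(\lambda_j)=\sum_k\pi_kp_j^{(k)}$. For $\rho_m=\sum_k\pi_k\delta_{\alpha_k}$, Lemma~\ref{lem:kdpp} gives $\sum_j|g(\lambda_j)-g_{\rho_m}(\lambda_j)|\leq m^3$. Lemma~\ref{lem:limit} with $\Delta=0$ yields $g=g_\rho$. Finally, $\rho(\{0\})=g(0)=0$ and $\rho(\{\infty\})=1-g(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Lemma~\ref{lem:signed} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate.

Call $\cS$ \emph{forced} for $K$ if any two signed measures of total mass one with the same mean of $\Pi_\cC$ agree at $\cS$. It suffices to find, for each $k$, a matrix with spectrum $\Lambda$ that has a forced set of size $k$. Indeed, by Lemma~\ref{lem:signed}, every $\nu$ implementing $g$ on that matrix has $\nu(\cS)=c_k\det K_{\cS\cS}$. This proves (i)$\Rightarrow$(ii) and determines the weights in (iii).

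Suppose first that $k\geq2$, and put $m=n-k$. We use an extended Krylov basis~\cite{DK}. The vectors
\[
\mathbf1,\ \Lambda^{-1}\mathbf1,\dots,\Lambda^{-m}\mathbf1,\ \Lambda\mathbf1,\dots,\Lambda^{k-1}\mathbf1
\]
are linearly independent by the Vandermonde determinant. Let $V_l$ be the span of the first $l$ of them. Orthonormalize them in this order to form the columns of $Q$, and set $K=Q^\top\Lambda Q$.

For $2\leq l\leq m+1$ we have $\Lambda^{-1}V_{l-1}\subseteq V_l$, so $l$ cuts $K^{-1}$. For $l\geq m+2$ we have $\Lambda V_{l-1}\subseteq V_l$, so $l$ cuts $K$. Lemma~\ref{lem:isolate} therefore applies to $\cS=\{1,m+2,\dots,n\}$, which has size $k$. Since $\Lambda^{k-1}\mathbf1\notin V_{n-1}$, we have $(K^{k-1})_{1n}\neq0$. By Lemma~\ref{lem:signed}, $K^{k-1}$ is a linear combination of the $X_\cC(K)$. Hence $X_\cS(K)_{1n}\neq0$, and $\cS$ is forced.

Next, the projector for $(K^{-1},[n]\setminus\cC)$ equals $\I-\Pi_\cC$. Thus $\cS$ is forced for $K$ exactly when its complement is forced for $K^{-1}$. Applying the construction to $\Lambda^{-1}$ and $n-k$ settles $k\leq n-2$.

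Only $n=1$ and $(n,k)=(2,1)$ remain. The first case is trivial. In the second, $X_{\{1\}}$, $X_{\{2\}}$ and $X_{\{1,2\}}$ are linearly independent for any nondiagonal $K$, so every set is forced.
\end{proof}

\subsection{Approximate regularization}
The next lemma is a form of the equivalence between sketching and ridge~\cite{DLLM,LPJBT} that holds for exponentially many subspaces at once. We use the following concentration inequality~\cite[Theorem 5.17]{Meckes}. If $n\geq3$, $U$ is Haar distributed on $SO(n)$, and $F$ is $B$-Lipschitz in Frobenius norm, then $\Pr(|F-\E F|>t)\leq2\exp(-c_0nt^2/B^2)$ for an absolute constant $c_0>0$.

\begin{lemma}\label{lem:haar}
Let $n\geq3$, let $\Lambda$ have condition number at most $\kappa$, with $\kappa\geq2$, and let $\mathcal V$ be a family of at most $4^n$ subspaces of $\R^n$. There is $U\in SO(n)$ such that, for all $V\in\mathcal V$, the projector $P_V$ onto $\Lambda^{1/2}UV$ satisfies
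\[
\sum_j\big|(P_V)_{jj}-p_j^{(\dim V)}\big|\leq c\sqrt{\kappa n\log\kappa},
\]
where $c$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix $V$ of dimension $k\geq1$ with orthonormal basis $\Omega$, and fix $a\in\{\pm1\}^n$. Put $Y=\Lambda^{1/2}U\Omega$, $P=YY^+$ and $F(U)=\sum_ja_jP_{jj}$. For another rotation $U'$,
\[
\|P-P'\|_F=\sqrt2\,\|(\I-P')(Y-Y')Y^+\|_F\leq\sqrt{2\kappa}\,\|U-U'\|_F.
\]
So $F$ is $\sqrt{2\kappa n}$-Lipschitz. For $t=c_1\sqrt{\kappa n\log\kappa}$ with $c_1$ large, we get $\Pr(|F-\E F|>t)\leq(16\kappa)^{-n}$.

To locate $\E F$, let $w=\det(Y^\top Y)/\E\det(Y^\top Y)$, so that $w\leq\kappa^n$. The Cauchy--Binet formula gives
\[
\det(Y^\top Y)P_{jj}=\sum_{|J|=k,\ J\ni j}\det\big((U\Omega)_J\big)^2\prod_{i\in J}\lambda_i,
\]
and $\det(Y^\top Y)$ is the same sum without the condition $J\ni j$. The expected squared minor does not depend on the row set $J$, so $\E[wP_{jj}]=p_j^{(k)}$. Consequently,
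\[
|a\cdot p^{(k)}-\E F|\leq\E\big[w\,|F-\E F|\big]\leq t+2n\kappa^n(16\kappa)^{-n}\leq t+1.
\]
A union bound over the at most $8^n$ pairs $(V,a)$ gives a rotation with $|F-a\cdot p^{(k)}|\leq2t+1$ for all of them. Maximizing over $a$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Mixtures of DPPs show that the error is at most $\sup|g-g_\rho|$, for every $\rho$ and every positive definite matrix. It remains to find $\rho$ with $\sup|g-g_\rho|\leq\Delta:=\Delta(g)$.

Take $\Lambda=\Lambda_m$ and $n=|\Lambda_m|$. Let $s_0,\dots,s_n\in\R^n$ be the vertices of a regular simplex with $\sum_is_i=0$ and $\sum_is_is_i^\top=\I$. Apply Lemma~\ref{lem:haar} to the subspaces $V_\cC=\spn\{s_i-s_j:i,j\in\cC\}$, and put $y_i=\Lambda^{1/2}Us_i$.

Consider the dataset $x_i=\varepsilon\sigma y_i/\sqrt2$ with $\alpha=\varepsilon^2$, and let $\varepsilon\to0$ with $m$ fixed. The Gaussian features are
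\[
\psi_i=e^{-\varepsilon^2\|y_i\|^2/2}\bigoplus_{r\geq0}\frac{(\varepsilon y_i)^{\otimes r}}{\sqrt{r!}}=\xi+\varepsilon y_i+O(\varepsilon^2),
\]
where $\xi$ is the unit vector of the summand $r=0$. The $y_i$ are affinely independent. Hence, for $\cC\neq\emptyset$, the feature projector $P_\cC$ tends to $\xi\otimes\xi+P_{V_\cC}$.

With $\bar\psi$ the mean of the $\psi_i$, write
\[
\Sigma_\varepsilon=\varepsilon^{-2}\sum_i\psi_i\otimes\psi_i
=\frac{n+1}{\varepsilon^2}\,\bar\psi\otimes\bar\psi+\varepsilon^{-2}\sum_i(\psi_i-\bar\psi)\otimes(\psi_i-\bar\psi).
\]
The last term tends to $\Lambda$, extended by zero outside the summand $r=1$, and $\bar\psi\to\xi$. By the Sherman--Morrison formula, $(\I+\Sigma_\varepsilon)^{-1}\to(\I+\Lambda)^{-1}-\xi\otimes\xi$ in norm. Since $g$ is a continuous function of $1/(1+\lambda)\in[0,1]$, it follows that $g(\Sigma_\varepsilon)\to\xi\otimes\xi+g(\Lambda)$.

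Take a subsequential limit $\nu$ of optimal distributions and compress to the summand $r=1$. This gives $\|\E_\nu[P_{V_\cC}]-g(\Lambda)\|_2\leq\Delta$. Let $\rho_m$ be the law of $\alpha_{\dim V_\cC}$ under $\nu$. Taking diagonal entries and using Lemmas~\ref{lem:kdpp} and~\ref{lem:haar}, with $\kappa=m^2$ and $n\leq m^6$, we obtain
\[
\sum_j\big(|g(\lambda_j)-g_{\rho_m}(\lambda_j)|-\Delta\big)_+=O\big(m^4\sqrt{\log m}\big).
\]
Lemma~\ref{lem:limit} provides the required $\rho$.
\end{proof}

\subsection{The Laplace kernel and the corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Order the points increasingly. Put $u_i=e^{x_i}$ and $v_i=e^{-x_i}$, so that $K_{ij}=u_iv_j$ for $i\leq j$. For $i<j$, put $W_{ij}=u_jv_i-u_iv_j>0$. The classical tridiagonal formula for the inverse of such a matrix states that $X_\cC(K)_{ij}=-1/W_{ij}$ if $i<j$ are consecutive elements of $\cC$, and that the other entries above the diagonal vanish. The last column of $K_{\cC\cC}$ also shows that
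\begin{equation}\label{eq:last}
X_\cC(K)u=\mathbf e_{\max\cC}/v_{\max\cC}\qquad(\cC\neq\emptyset).
\end{equation}

\emph{Sufficiency.}
Scaling $K$ only changes $t$, and samplers can be mixed. So it suffices to implement $q_t$ on $K$. Put $A=K^{-1}$ and $F=Aq_t(K)=(\I-e^{-tA})/t$. Define a flow on $\{0,\dots,n+1\}$ by
\[
f_{ij}=-W_{ij}F_{ij}\quad(1\leq i<j\leq n),
\]
\[
f_{0i}=u_i(Fv)_i,\qquad f_{i,n+1}=v_i(Fu)_i,\qquad f_{0,n+1}=1-u^\top Fv.
\]
The off-diagonal entries of $A$ are nonpositive, so $e^{-sA}$ is entrywise nonnegative for $s\geq0$. The same is then true of
\begin{equation}\label{eq:heat}
q_t(K)=\frac1t\int_0^te^{-sA}ds,\qquad K-Kq_t(K)=\frac1t\int_0^t(t-s)e^{-sA}ds.
\end{equation}
Since $u=K\mathbf e_n/v_n$ and $v=K\mathbf e_1/u_1$, we have
\[
Fu=\frac{q_t(K)\mathbf e_n}{v_n},\qquad Fv=\frac{q_t(K)\mathbf e_1}{u_1},\qquad
f_{0,n+1}=\frac{(K-Kq_t(K))_{1n}}{K_{1n}}.
\]
Hence $f\geq0$. The flow out of $0$ is one, and flow is conserved at every $i\in[n]$, because
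\[
f_{i,n+1}-f_{0i}=\sum_{j=1}^nF_{ij}(v_iu_j-u_iv_j)=\sum_{1\leq j<i}f_{ji}-\sum_{i<j\leq n}f_{ij}.
\]

The sampler starts at $0$ and moves from $i$ to $j>i$ with probability proportional to $f_{ij}$, until it reaches $n+1$. It returns the set $\cC$ of visited indices in $[n]$. By induction on $i$, it uses the edge $(i,j)$ with probability $f_{ij}$. Thus $\E[X_\cC]$ and $F$ have the same off-diagonal entries. By~\eqref{eq:last}, $\E[X_\cC]u=Fu$, so their diagonals agree as well.

\emph{Necessity.}
This part adapts the link between Bernstein functions and matrices with nonpositive off-diagonal entries found by Micchelli and Willoughby~\cite{MW}. Put $h(a)=ag(1/a)$. Take $n\geq2$ points with spacing $\ell$, distinct weights $\lambda_j>0$, and $A=(\Lambda^{1/2}K\Lambda^{1/2})^{-1}$. By Lemma~\ref{lem:weights}, $h(A)$ is an average of the matrices $\Lambda^{-1/2}X_\cC(K)\Lambda^{-1/2}$, so $h(A)_{1n}\leq0$.

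The matrix $A$ is tridiagonal with negative superdiagonal, so its eigenvalues $a_1,\dots,a_n$ are distinct. Writing $h(A)$ as a polynomial in $A$ of degree at most $n-1$ gives
\[
h(A)_{1n}=h[a_1,\dots,a_n]\prod_{l<n}A_{l,l+1}.
\]
As $\ell\to\infty$, the eigenvalues tend to the $1/\lambda_j$. Hence $(-1)^nh[a_1,\dots,a_n]\geq0$ for all distinct positive nodes and all $n\geq2$.

A continuous function whose differences of order $r+2$ have constant sign is $C^r$~\cite{BoasWidder}. So $h$ is smooth and $h'$ is completely monotone. By Bernstein's theorem~\cite[Chapter 1]{SSV}, $h'(a)=\int_{[0,\infty)}e^{-ta}d\rho(t)$ for a positive measure $\rho$. Since $h(0+)=0$, integration gives $g=\int q_t\,d\rho(t)$, with $q_0=1$. The values $g(\infty)=1$ and $g(0)=0$ show that $\rho$ has total mass one and no atom at zero.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:opt} and~\ref{cor:beat}]
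Absorb the scale into the filter, and write $g(\lambda)=\lambda/(\lambda+\beta(\lambda))$. Then $g(\lambda)-r_\alpha(\lambda)$ has the sign of $\alpha-\beta(\lambda)$. Equality of the expected sizes means that $\sum_j(g-r_\alpha)(\lambda_j)=0$. So, for every $\lambda_*$,
\[
\E_\nu[\Tr(K-L(K,\cC))]-\alpha d_{\rm eff}(K/\alpha)=-\sum_j(\lambda_j-\lambda_*)(g-r_\alpha)(\lambda_j).
\]
In Corollary~\ref{cor:opt}, Theorem~\ref{thm:main} gives $g=g_\rho$, and~\eqref{eq:jensen} says that $\beta$ is nondecreasing. Choose $\lambda_*$ where $\beta$ crosses $\alpha$. The right-hand side is then nonnegative.

For $g=q_t$, the scalar form of~\eqref{eq:heat} shows that $\beta(\lambda)$ is the mean of $t-s$ under the density proportional to $e^{-s/\lambda}$ on $[0,t]$. This mean is strictly decreasing in $\lambda$. With the same choice of $\lambda_*$, the right-hand side is negative, because $K$ has at least two distinct eigenvalues.
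\end{proof}

\subsection{Measures of diversity}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
By~\eqref{eq:adj}, each sum $\sum_{|\cC|=k}\det(K_{\cC\cC})X_\cC(K)$ commutes with $K$. This proves sufficiency.

For necessity we use induction on the size $k$, the case $k=0$ being trivial. Take a dataset of $n=k+1$ points and put $A=K^{-1}$. The sets of size below $k$ together contribute a matrix that commutes with $K$, and so does the full set. Let $w_i$ be the score of the set omitting $x_i$. Since
\[
X_{[n]\setminus\{i\}}(K)=A-A\mathbf e_i\mathbf e_i^\top A/A_{ii},
\]
the diagonal matrix $\Diag(w_i/A_{ii})$ commutes with $K$. All entries of $K$ are nonzero, so this diagonal matrix is a multiple of the identity.

By Cramer's rule, $A_{ii}\det K$ is the principal minor omitting $i$. Hence the ratio of score to determinant agrees on any two $k$-sets that differ in one point. Any two $k$-sets are joined by a sequence of such exchanges, so the ratio depends only on $k$.
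\end{proof}

\end{document}
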